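# Tractable $f$-Divergences on Product Measures: A Complete Characterization under an Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kullback–Leibler, $\chi^2$ and Hellinger divergences between product measures are easy to compute because they tensorize, while the total variation distance is #P-hard. Cruz, Calmon and Yu recently identified the $f$-divergences that tensorize. We identify those that can be computed efficiently by any method. Call $D_f$ *tractable* if its value on two finite product measures can be found to $m$ bits in time polynomial in $m$ and the input length. Let $f$ be any convex generator that is itself computable in polynomial time, and assume that the randomized Exponential Time Hypothesis holds at all large input lengths. We prove that $D_f$ is tractable if and only if, for every $m$, the function $f$ is within $2^{-m}$ on $[e^{-m},e^m]$ of a linear combination of $\mathrm{poly}(m)$ complex powers $x^\alpha$. Equivalently, $D_f$ obeys an approximate tensorization formula with polynomially many terms. The algorithm is deterministic and needs no complexity assumption. The converse holds already for products of Bernoulli distributions. Smoothness does not decide the question: a generator with a nowhere differentiable second derivative can be tractable, and an entire one can be NP-hard under randomized reductions.

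## I. Introduction

An $f$-divergence between two product measures is a sum of exponentially many terms. For the Kullback–Leibler (KL), $\chi^2$ and squared Hellinger divergences this sum never has to be formed, since its value is a function of the marginal divergences. This property, tensorization, is a main reason why these divergences stand in for total variation in hypothesis testing and for the hockey-stick divergence in privacy accounting. Cruz, Calmon and Yu [1] proved that it is rare. It holds only for the power divergences and for nonnegative combinations of KL and reverse KL. They proposed linear combinations of tensorizable divergences as the next class to study.

Behind that classification lies a computational question: *which $f$-divergences can be evaluated efficiently on product measures?* The absence of a tensorization formula does not make a divergence hard, because an algorithm may read the marginals in full and process them in any way. Total variation is known to be #P-hard [3], but the proof uses the corner of $|x-1|$. A general convex function has no such feature on which to build a reduction.

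### A. Contributions and Methods

We answer the question for high-precision computation, which is the kind that a tensorization formula provides. Theorem 18 states the following.

> Let $f$ be convex and computable in polynomial time, and assume the randomized Exponential Time Hypothesis at all large input lengths. Then $D_f$ is tractable on product measures if and only if $f$ can be approximated within $2^{-m}$ on $[e^{-m},e^m]$ by a linear combination of $\mathrm{poly}(m)$ powers $x^\alpha$, $\alpha\in\mathbb C$.

Each power $x^\alpha$ gives a functional that is multiplicative over products. So, under the hypothesis, whenever some efficient algorithm exists, one can instead expand $f$ into a few tensorizing terms and evaluate them separately. Computability of $f$ is needed even for a single coin (Remark 3), and we impose no other regularity. The proof has three parts.

1. We define the *tensorization rank* of $D_f$ as the number of terms in an approximate bilinear formula for a product of two factors. For $f$ of moderate growth, this rank, the number of powers needed to approximate $f$, and the number of significant Fourier coefficients of a localized copy of $f(e^u)$ agree up to polynomial factors and a polynomial change of precision (Theorem 11).

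2. If the rank is polynomial and $f$ is computable in polynomial time, we find those coefficients deterministically, although they are scattered over an exponentially long range. This gives the algorithm (Theorem 13).

3. We show that *any* $2^n$ significant coefficients can be used to decide satisfiability on $n$ variables (Theorem 17). This is the main step. We hash frequencies to truth assignments, and append Bernoulli factors that cancel every frequency whose assignment violates a clause. The reduction does not need to know the locations, phases or relative sizes of the coefficients.

For Boolean circuits we obtain a quantitative version. Under the non-uniform form of the hypothesis, the rank determines the circuit complexity of every $D_f$ of moderate growth, up to polynomial changes of size and precision (Theorem 19).

### B. Related Work

*a) Tensorization of $f$-divergences.* The notion was formalized in [2] and classified in [1]. From [1] we take the view of $D_f$ as a linear functional of the log-likelihood ratio distribution, and the use of two-point distributions to probe $f$. Neither paper studies computational complexity.

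*b) Computing divergences.* The closest earlier result is the #P-hardness of total variation between Bernoulli products, due to Bhattacharyya et al. [3], who contrast it with the divergences that tensorize. They append coordinates in order to shift the likelihood ratio, and the first step of Lemma 14 extends that device to arbitrary $f$. Total variation can be approximated to relative error $\varepsilon$ in time polynomial in $1/\varepsilon$ [4]–[6], and up to constants by a formula [7]. Relative approximation of several $f$-divergences between Ising models is studied in [8]. Our running times are polynomial in $\log(1/\varepsilon)$, so our lower bounds are consistent with these results. Exact algorithms for power-type divergences between decomposable models appear in [9]. To our knowledge, no earlier work gives a necessary and sufficient condition for general $f$.

*c) Fourier methods.* Complex powers of the likelihood ratio are used for privacy accounting in [10]. The link between low-rank kernels $g(u+v)$ and exponential sums is classical [11], and Theorem 11 is a version adapted to our setting. Lemma 12 follows Iwen's deterministic sparse Fourier algorithm [12]. It is well known that analyticity helps high-precision computation [13], and Proposition 21(a) is an instance of this.

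*d) Complexity classifications.* A rank condition also separates easy from hard cases in the theorem of Bulatov and Grohe on partition functions [14], which concerns a fixed finite matrix. Our reduction uses polynomial interpolation [15], random hashing in the spirit of [16], and a quantitative form of the Schwartz–Zippel argument [17].

## II. Preliminaries

Throughout, $f:(0,\infty)\to\mathbb R$ is convex with $f(1)=0$. A *pair* $(P,Q)$ consists of two strictly positive probability mass functions on the same finite set. We write

$$D_f(P\Vert Q)=\sum_x Q(x)f\Big(\frac{P(x)}{Q(x)}\Big),\qquad M_\alpha(P\Vert Q)=\sum_x Q(x)\Big(\frac{P(x)}{Q(x)}\Big)^{\alpha},\quad \alpha\in\mathbb C .$$

The functional $M_\alpha$ is multiplicative over products.

Adding a multiple of $x-1$ to $f$ does not change $D_f$. Except when listing examples, we therefore **normalize $f(2)=0$**. Put $g(u)=f(e^u)$ and $\mathsf e(y)=e^{2\pi\mathrm i y}$. The symbol $\mathrm{poly}(\cdot)$ denotes a polynomial bound whose degree and coefficients depend only on $f$.

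For $0<y<1<y'$, let $E(y,y')$ be the Bernoulli pair whose likelihood ratio $P/Q$ takes the values $y$ and $y'$. Under $Q$ these values have probabilities

$$\lambda=\frac{y'-1}{y'-y}\quad\text{and}\quad 1-\lambda .\tag{1}$$

**Definition 1 (The divergence problem).** An instance of $\mathrm{Div}_f$ is an integer $L$, written in unary, and a list of pairs $(P_i,Q_i)$ with rational probabilities, written with at most $L$ bits in total. A valid answer is an integer $Y$, in binary, such that

$$\Big|2^{-L}Y-D_f\Big(\bigotimes_iP_i\,\Big\Vert\bigotimes_iQ_i\Big)\Big|\le 2^{-L}.$$

The instance is *Bernoulli* if every alphabet has two letters. We call $D_f$ *tractable* if a deterministic algorithm solves $\mathrm{Div}_f$ in time $\mathrm{poly}(L)$.

More precision is requested by increasing $L$. Each point has probability at least $2^{-L}$ under both product measures, so the log-likelihood ratio of an instance lies in $[-L,L]$.

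**Definition 2.** The function $f$ is *polynomial-time computable* if, for rational $x>0$, the value $f(x)$ can be computed within $2^{-k}$ in time polynomial in $k$ and the bit length of $x$. It has *moderate growth* if $|g(u)|\le 2^{\mathrm{poly}(|u|)}$.

**Remark 3.** If $D_f$ is tractable, then the normalized $f$ is polynomial-time computable. Indeed, the divergence of $E(y,2)$ is $f(y)/(2-y)$, and the divergence of $E(1/2,y')$ then determines $f(y')$.

A polynomial-time computable $f$ has moderate growth. The values $f(2^{\pm k})$ have at most $\mathrm{poly}(k)$ integer digits. Between these points, convexity bounds $f$ above by its endpoint values and below by a supporting line at $1$.

If $f$ has moderate growth, its slopes on $[e^{-R},e^R]$ lie between its difference quotients on $[e^{-R-1},e^{-R}]$ and $[e^R,e^{R+1}]$. Hence there is a polynomial $b$ with nonnegative integer coefficients such that

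$$|g|\le 2^{b(R)}\quad\text{and}\quad \mathrm{Lip}(g)\le 2^{b(R)}\qquad\text{on }[-R,R].\tag{2}$$

**Definition 4 (Tensorization rank).** A pair is *$m$-bounded* if $|\log(P/Q)|\le m$. For an integer $m\ge1$, let $r_f(m)$ be the least $r$ for which there are complex-valued functions $A_1,\dots,A_r,B_1,\dots,B_r$ on the $m$-bounded pairs with

$$\Big|D_f(P_1\otimes P_2\Vert Q_1\otimes Q_2)-\sum_{j=1}^rA_j(P_1,Q_1)B_j(P_2,Q_2)\Big|\le2^{-m}$$

for all $m$-bounded pairs $(P_1,Q_1)$ and $(P_2,Q_2)$. We say that $D_f$ has *polynomial rank* if $r_f(m)\le\mathrm{poly}(m)$.

The functions $A_j$ and $B_j$ are arbitrary. By [1], every exact tensorization rule has the form $d_1+(1+\gamma d_1)d_2$ in the marginal divergences $d_1,d_2$. Tensorizable divergences thus have $r_f(m)\le2$.

**Definition 5 (Number of powers).** Let $s_f(m)$ be the least $s$ for which there are $\kappa_j,\alpha_j\in\mathbb C$ with

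$$\Big|f(x)-\sum_{j=1}^s\kappa_jx^{\alpha_j}\Big|\le 2^{-m},\qquad x\in[e^{-m},e^m].$$

No bound is placed on $\kappa_j$ or $\alpha_j$. Both $r_f$ and $s_f$ are nondecreasing, and normalizing $f$ changes $s_f$ by at most $2$.

We use the following form of the Exponential Time Hypothesis of Impagliazzo and Paturi [18]. A 3-CNF formula on $n$ variables is a subset of the $8n^3$ triples of literals.

**Hypothesis 6 (ETH).** There is $\delta>0$ such that every randomized algorithm with running time $O(2^{\delta n})$ fails, for all sufficiently large $n$, to decide satisfiability of $n$-variable 3-CNF formulas with worst-case error at most $1/3$.

The *non-uniform ETH* asserts that, for some $\delta>0$ and all sufficiently large $n$, Boolean circuits for this problem have size at least $2^{\delta n}$. Both statements are stronger than the original hypothesis, which concerns deterministic algorithms and hardness at infinitely many lengths. We need all large lengths because an arbitrary $f$ may have large rank only along a sparse sequence of precisions.

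**Table I.** Standard divergences. The growth estimates follow from [1] and Proposition 21.

| Divergence | Generator | Growth for large $m$ |
|---|---|---|
| KL, reverse KL, power | $x\log x$, $\ -\log x$, $\ c(x^\alpha-1)$ | $r_f(m)\le2$ |
| Jensen–Shannon | $\frac x2\log x-\frac{1+x}2\log\frac{1+x}2$ | $s_f(m)\le\mathrm{poly}(m)$ |
| Le Cam | $(x-1)^2/(x+1)$ | $s_f(m)\le\mathrm{poly}(m)$ |
| Total variation, hockey-stick | $(x-\gamma)_+$, $\gamma\ge1$ | $s_f(m)\ge c\,2^{m/2}$ |
| Marton | $(1-x)_+^2$ | $s_f(m)\ge c\,2^{m/3}$ |
| Vajda, $\beta\ge1$ not an even integer | $\lvert x-1\rvert^\beta$ | $s_f(m)\ge c\,2^{m/(\beta+1)}$ |

## III. Tensorization Rank and the Spectrum of $f$

In Sections III–V, $f$ has moderate growth. In this section we cut $g$ off outside a bounded interval and extend the result periodically. We then show that the significant Fourier coefficients of this periodic function control both $r_f$ and $s_f$.

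Let $\chi(u)=1$ for $|u|\le1$, let $\chi(u)=0$ for $|u|\ge2$, and let

$$\chi(u)=\Big[1+\exp\Big(\frac1{2-|u|}-\frac1{|u|-1}\Big)\Big]^{-1},\qquad 1<|u|<2 .$$

Fix $m\ge1$ and put $\Lambda=4m$. Let $G$ be the $\Lambda$-periodic function equal to $\chi(u/m)g(u)$ on $[-2m,2m]$. Then $G=g$ on $[-m,m]$. Write

$$G(u)=\sum_{t\in\mathbb Z}c_t\,\mathsf e(tu/\Lambda).$$

By (2), there is a polynomial $b_1$ with nonnegative integer coefficients such that $B=2^{b_1(m)}$ bounds both $|G|$ and $\Lambda\,\mathrm{Lip}(G)$. Define

$$T=4^{m+1}B^2,\qquad \theta=\frac{2^{-m}}{6T},\qquad S=\{t:|t|\le T,\ |c_t|\ge\theta\},\qquad N_f(m)=|S| .$$

We call $S$ the *spectrum* of $f$ at precision $m$. Put $\ell_0=\lceil\log_2(2T+1)\rceil$. Both $\ell_0$ and $\log(1/\theta)$ are at most $\mathrm{poly}(m)$. The difference of two distinct integers in $[-T,T]$ has at most $\ell_0$ prime divisors.

**Lemma 7.** We have $\sum_{t\notin S}|c_t|\le2^{-m}$. Consequently $s_f(m)\le N_f(m)\le 2^{\ell_0}$.

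*Proof.* Parseval's identity for $G'$ gives $\sum t^2|c_t|^2\le B^2/(2\pi)^2$. By Cauchy–Schwarz,

$$\sum_{|t|>T}|c_t|\le BT^{-1/2}=2^{-m-1}.$$

The other terms outside $S$ contribute at most $(2T+1)\theta\le2^{-m-1}$. Hence $\sum_{t\in S}c_tx^{2\pi\mathrm it/\Lambda}$ is within $2^{-m}$ of $f$ on $[e^{-m},e^m]$. ∎

The next lemma expresses $G$ through a few modulated translates of $g$. It is proved in Appendix A.

**Lemma 8.** For integers $R,k\ge1$ there are $J\le\mathrm{poly}(m,R,k)$, complex numbers $\beta_j$ and real numbers $\omega_j,v_j$ such that

$$\Big|G(u)-\sum_{j=1}^J\beta_je^{\mathrm i\omega_ju}g(u+v_j)\Big|\le2^{-k},\qquad |u|\le R.$$

They satisfy $|\beta_j|\le1$, $|\omega_j|\le\mathrm{poly}(m,R,k)$ and $|v_j|\le R+2m$. They can be computed to $k'$ bits in time $\mathrm{poly}(m,R,k,k')$ without evaluating $f$.

A kernel $K(u,v)$ has *rank at most $r$* if it is a sum of $r$ products of a function of $u$ and a function of $v$.

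**Lemma 9.** Let $\varphi$ have period $\Lambda>0$ and absolutely summable Fourier coefficients $\varphi_t$, and be equal to its Fourier series. Suppose that $\varphi(u+v)$ is uniformly within $\varepsilon$ of a kernel of rank at most $r$ on $[0,\Lambda)^2$. Then $|\varphi_t|>\varepsilon$ for at most $r$ integers $t$.

*Proof.* Consider the $D\times D$ matrix with entries $D^{-1}\varphi(\Lambda(j+l)/D)$, where $0\le j,l<D$. It equals $U\Delta U^{\mathsf T}$, where $U$ is the unitary Fourier matrix and $\Delta$ is diagonal with entries $\sum_{t\equiv a\ (\mathrm{mod}\ D)}\varphi_t$. The matrix is within $\varepsilon$ in operator norm of a matrix of rank at most $r$. So at most $r$ of these sums exceed $\varepsilon$ in modulus. As $D\to\infty$, any $r+1$ fixed integers fall in different residue classes, and the sum over the class of $t$ tends to $\varphi_t$. ∎

**Lemma 10.** If $M\ge R\ge1$, then on $[-R,R]^2$ the kernel $g(u+v)$ is uniformly within $4e^{2R}2^{-M}$ of a kernel of rank at most $r_f(M)+4$.

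*Proof.* For $u<0$, let $E_u=E(e^u,2)$ and $\bar u=\log2$. For $u>0$, let $E_u=E(1/2,e^u)$ and $\bar u=-\log 2$. Let $E_0$ be a pair of equal measures, with $\bar0=\log2$.

Each $E_u$ is $M$-bounded. Its log-likelihood ratio equals $u$ with $Q$-probability $\lambda_u\ge e^{-R}/2$, by (1), and equals $\bar u$ otherwise. The divergence of the product of $E_u$ and $E_v$ is

$$\lambda_u\lambda_v\,g(u+v)+(1-\lambda_u)\big[\lambda_vg(\bar u+v)+(1-\lambda_v)g(\bar u+\bar v)\big]+\lambda_u(1-\lambda_v)g(u+\bar v).$$

The second and third summands have rank at most $2$ each, because $\bar u$ and $\bar v$ take two values. Apply Definition 4 and divide by $\lambda_u\lambda_v$. ∎

**Theorem 11.** For $f$ of moderate growth there is a polynomial $p$ such that, for all $m\ge1$,

$$r_f(m)\le s_f(2m)\qquad\text{and}\qquad s_f(m)\le N_f(m)\le p(m)\big(1+r_f(p(m))\big).$$

In particular, if one of $r_f$, $s_f$, $N_f$ is polynomially bounded, then all three are.

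*Proof.* A product of two $m$-bounded pairs is $2m$-bounded, and $M_\alpha$ is multiplicative. This gives the first inequality. The second is Lemma 7.

For the third, apply Lemma 8 with $R=2\Lambda=8m$ and with $k\le\mathrm{poly}(m)$ such that $2^{-k}\le\theta/4$. For $u,v\in[0,\Lambda)$, the kernel $G(u+v)$ is within $\theta/4$ of

$$\sum_{j=1}^J\beta_je^{\mathrm i\omega_ju}e^{\mathrm i\omega_jv}g\big((u+v_j)+v\big),$$

where $J\le\mathrm{poly}(m)$ and $|u+v_j|,|v|\le14m$. Choose $M\le\mathrm{poly}(m)$ with $M\ge14m$ and $4Je^{28m}2^{-M}\le\theta/4$. By Lemma 10, $G(u+v)$ is within $\theta/2$ of a kernel of rank at most $J(r_f(M)+4)$. Lemma 9 now gives $|S|\le J(r_f(M)+4)$. ∎

## IV. Computing Divergences of Polynomial Rank

Once the spectrum and its coefficients are known, $D_f$ is a short sum of multiplicative functionals. The remaining task is to find $S$ inside an exponentially long interval. Following [12], we read each frequency from its residues modulo small primes.

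**Lemma 12.** Let $f$ be polynomial-time computable, and let $D_f$ have polynomial rank. In deterministic time $\mathrm{poly}(m)$ one can find a set $\mathcal C$ of integers in $[-T,T]$ and numbers $\tilde c_t$ such that

$$\sup_u\Big|G(u)-\sum_{t\in\mathcal C}\tilde c_t\,\mathsf e(tu/\Lambda)\Big|\le\mathrm{poly}(m)\,2^{-m}.$$

*Proof.* Put $\eta=2^{-m}$. By Theorem 11, $|S|\le\bar N$ for a fixed polynomial $\bar N=\bar N(m)$. For $q\le\mathrm{poly}(m)$, we can compute a number $\tilde A_q(a)$ within $\eta$ of

$$\frac1q\sum_{j=0}^{q-1}G(j\Lambda/q)\,\mathsf e(-aj/q)=\sum_{t\equiv a\ (\mathrm{mod}\ q)}c_t .$$

Do the following for each $p$ among the first $\bar N\ell_0+1$ primes and each residue $a$ modulo $p$.

- For each $p'$ among the first $\ell_0$ primes, find the residue $a'$ modulo $pp'$ that maximizes $|\tilde A_{pp'}(a')|$ subject to $a'\equiv a\pmod p$. Record $a'$ modulo $p'$.
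- The product of the primes $p'$ is at least $2T+1$, so at most one integer in $[-T,T]$ has the recorded residues. If there is one, add it to $\mathcal C$.

We claim that $\mathcal C$ contains every $t\in S$ with $|c_t|>4\eta$. One of the primes $p$ divides no difference $t-t'$ with $t'\in S\setminus\{t\}$. Take this $p$ and $a\equiv t$. By Lemma 7, the class $a'\equiv t\pmod{pp'}$ has $|\tilde A_{pp'}(a')|\ge|c_t|-2\eta>2\eta$. Every competing class misses $S$, so its value is at most $2\eta$. All residues of $t$ are therefore recorded correctly, which proves the claim. It follows that

$$\sum_{t\notin\mathcal C}|c_t|\le(4\bar N+1)\eta .$$

For each $t\in\mathcal C$, find a prime $p$, among the first $|\mathcal C|\ell_0+1$, that separates $t$ from the rest of $\mathcal C$. Set $\tilde c_t=\tilde A_p(t)$. Then $|\tilde c_t-c_t|\le(4\bar N+2)\eta$. The total error is at most $(|\mathcal C|+1)(4\bar N+2)\eta$, and $|\mathcal C|\le\mathrm{poly}(m)$. ∎

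**Theorem 13.** If $f$ is polynomial-time computable and $D_f$ has polynomial rank, then $D_f$ is tractable.

*Proof.* Take $m=2L+O(1)$, large enough that the error in Lemma 12 is at most $2^{-L-2}$. The log-likelihood ratio of the instance lies in $[-m,m]$, where $G=g$. Hence the divergence is within $2^{-L-2}$ of

$$\sum_{t\in\mathcal C}\tilde c_t\prod_iM_{2\pi\mathrm it/\Lambda}(P_i\Vert Q_i).\tag{3}$$

Each factor in the product has modulus at most $1$, and $|t|,|\tilde c_t|\le2^{\mathrm{poly}(L)}$. So (3) can be evaluated within $2^{-L-2}$ using numbers of $\mathrm{poly}(L)$ bits. Round its real part to the nearest multiple of $2^{-L}$. ∎

## V. Hardness of Divergences of Large Rank

We now turn an algorithm for $\mathrm{Div}_f$ into an algorithm for satisfiability. Appending a Bernoulli factor convolves the log-likelihood ratio distribution with a two-point measure. On the Fourier side, this multiplies each coefficient by a binomial. If complex weights were allowed, the binomial could be made to vanish on any chosen residue class of frequencies. Our first lemma shows that ordinary Bernoulli products can simulate such weights.

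For a function $\varphi$, a shift $u\in\mathbb R$, steps $a\in\mathbb R^d$ and complex weights $z=(z_{i,0},z_{i,1})_{i\le d}$, define

$$Z[\varphi](u;a,z)=\sum_{x\in\{0,1\}^d}\Big(\prod_{i=1}^dz_{i,x_i}\Big)\varphi(u+a\cdot x).$$

Substituting the Fourier series of $G$ gives

$$Z[G](u;a,z)=\sum_{t\in\mathbb Z}c_t\,\mathsf e(tu/\Lambda)\prod_{i=1}^d\big(z_{i,0}+z_{i,1}\,\mathsf e(ta_i/\Lambda)\big).\tag{4}$$

A *Bernoulli oracle* returns an arbitrary valid answer to each Bernoulli instance of $\mathrm{Div}_f$.

**Lemma 14.** Suppose that $|u|+\sum_i|a_i|\le R$ and that all weights have modulus at most $1$. With a Bernoulli oracle, $Z[G](u;a,z)$ can be computed within $2^{-k}$ in deterministic time $\mathrm{poly}(m,d,R,k)$, from $\mathrm{poly}(m,d,R,k)$ bits of $u$, $a$ and $z$.

The proof is in Appendix B.

Next we attach a truth assignment to every frequency. Let $K$ be the least power of two that is at least $n\ell_0$. Independently for $j=1,\dots,n$, choose $p_j$ uniformly from the first $K$ primes, and then choose a uniformly random $p_j$-periodic function $h_j:\mathbb Z\to\{0,1\}$. Put $h=(h_1,\dots,h_n)$.

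**Lemma 15.** If $|S|\ge2^n$, then every fixed $x\in\{0,1\}^n$ belongs to $h(S)$ with probability at least $1/4$.

*Proof.* Fix $S_0\subseteq S$ of size $2^n$, and let $X$ count the $t\in S_0$ with $h(t)=x$. Then $\mathbb EX=1$. For distinct $t,t'\in S_0$, the probability $\rho$ that $p_j$ divides $t-t'$ is at most $\ell_0/K\le1/n$. Thus

$$\Pr[h_j(t)=h_j(t')=x_j]=\frac\rho2+\frac{1-\rho}4\le\frac{1+1/n}4 .$$

It follows that $\mathbb EX^2\le1+(1+1/n)^n<4$. Hence $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\ge1/4$. ∎

The frequencies that survive the clauses could still cancel one another at almost every shift $u$. We avoid this by taking a random multi-affine combination of exponentially many shifts.

**Lemma 16.** Let $\Gamma$ be a complex polynomial in $\ell$ variables, affine in each of them. Suppose that $|\Gamma(y)|\ge\mu>0$ for some $y\in\{0,1\}^\ell$. Let $W\ge2\ell$ be an integer, and let $\xi$ be uniform on $\{0,1/W,\dots,(W-1)/W\}^\ell$. Then $|\Gamma(\xi)|\ge\mu(4W)^{-\ell}$ with probability at least $1/2$.

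*Proof.* Let $A$ be an affine function of one variable with $\max(|A(0)|,|A(1)|)\ge\mu'>0$. Then $|A|<\mu'/(4W)$ at no more than one grid point. Indeed, two such points would force the slope to have modulus below $\mu'/2$, giving $|A|<\mu'$ on $[0,1]$.

Now replace $y_1,\dots,y_\ell$ by $\xi_1,\dots,\xi_\ell$, one at a time. Each replacement loses a factor of at most $4W$, except with conditional probability at most $1/W$. A union bound finishes the proof. ∎

**Theorem 17.** Let $f$ have moderate growth. There is a randomized algorithm with a Bernoulli oracle that takes an integer $m$ and a 3-CNF formula $F$ on $n$ variables, runs in time $\mathrm{poly}(m,n)$, and behaves as follows.

1. If $F$ is unsatisfiable, it always rejects.
2. If $F$ is satisfiable and $s_f(m)\ge2^n$, it accepts with probability at least $1/8$.

In particular, if $s_f(m)\ge2^{m^\varepsilon}$ for some $\varepsilon>0$ and all large $m$, then $\mathrm{Div}_f$ on Bernoulli instances is NP-hard under randomized Turing reductions.

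*Proof.* *The construction.* Draw $h$ as above, and let $q$ be the cube of the $K$th prime. Then $q\le\mathrm{poly}(m,n)$. For a clause $C$ of $F$, let $q_C\le q$ be the product of the primes $p_j$ attached to its variables. Whether $h(t)$ satisfies $C$ depends only on $t$ modulo $q_C$. Let $V_C$ be the set of residues for which $h(t)$ violates $C$, and define

$$\Psi(t)=\prod_{C\in F}\ \prod_{v\in V_C}\big(\mathsf e(t/q_C)-\mathsf e(v/q_C)\big).$$

This product has $d\le8n^3q$ factors. Two distinct $q_C$th roots of unity are at distance at least $1/q$. Therefore, for every $t\in\mathbb Z$,

$$\Psi(t)=0\ \text{ if $h(t)$ violates $F$},\qquad|\Psi(t)|\ge q^{-d}\ \text{ if $h(t)$ satisfies $F$}.\tag{5}$$

Give the factor indexed by $(C,v)$ the step $\Lambda/q_C$ and the weights $(-\mathsf e(v/q_C),1)$. By (4),

$$\Phi(u):=Z[G](u;a,z)=\sum_tc_t\Psi(t)\,\mathsf e(tu/\Lambda).\tag{6}$$

The function $\Phi$ is $\Lambda$-periodic. It is a combination of $2^d$ translates of $G$ with coefficients of modulus one, so $\Lambda\,\mathrm{Lip}(\Phi)\le2^dB$.

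Put $\eta=\theta q^{-d}$. Let $\ell$ be the least positive integer with $2^{d-\ell}B\le\eta/2$, and let $W$ be the least power of two that is at least $2\ell$. Both are at most $\mathrm{poly}(m,n)$. Define

$$\Gamma(\xi)=\sum_{y\in\{0,1\}^\ell}\Big(\prod_{i=1}^\ell\xi_i^{y_i}(1-\xi_i)^{1-y_i}\Big)\,\Phi\Big(\Lambda\sum_{i=1}^\ell y_i2^{-i}\Big).$$

This is again a sum of the form $Z[G]$. It has shift $0$ and $\ell$ further factors, with steps $\Lambda2^{-i}$ and weights $(1-\xi_i,\xi_i)$. Its steps add up to at most $(d+1)\Lambda$.

Let $\tau=(\eta/2)(4W)^{-\ell}$. The algorithm draws $\xi$ as in Lemma 16 and computes $\Gamma(\xi)$ within $\tau/3$ by Lemma 14. It accepts if the estimate has modulus at least $\tau/2$. Since $\log(1/\tau)\le\mathrm{poly}(m,n)$, the running time is $\mathrm{poly}(m,n)$.

*Unsatisfiable formulas.* By (5), $\Psi$ vanishes on all of $\mathbb Z$. Then $\Phi=0$ and $\Gamma=0$, so the algorithm rejects.

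*Satisfiable formulas.* Suppose that $x$ satisfies $F$ and that $s_f(m)\ge2^n$. Lemma 7 gives $|S|\ge2^n$. By Lemma 15, with probability at least $1/4$ some $t\in S$ has $h(t)=x$. Condition on such an $h$.

By (5) and (6), $\Phi$ has a Fourier coefficient of modulus at least $\eta$. Hence $\max|\Phi|\ge\eta$. By the Lipschitz bound and the choice of $\ell$, we have $|\Phi|\ge\eta/2$ at some multiple of $\Lambda2^{-\ell}$ in $[0,\Lambda)$. This says that $|\Gamma(y)|\ge\eta/2$ for some $y\in\{0,1\}^\ell$. By Lemma 16, $|\Gamma(\xi)|\ge\tau$ with probability at least $1/2$, and then the algorithm accepts.

For the last assertion, take $m$ to be a sufficiently large polynomial in $n$. ∎

## VI. Characterization of Tractable $f$-Divergences

The algorithm and the reduction are governed by the same quantity. Together they give our main result.

**Theorem 18.** Let $f$ be convex and polynomial-time computable, with $f(1)=0$. Consider the following statements.

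1. $D_f$ has polynomial tensorization rank.
2. For every $m$, $f$ is within $2^{-m}$ on $[e^{-m},e^m]$ of a linear combination of $\mathrm{poly}(m)$ complex powers of $x$.
3. $\mathrm{Div}_f$ can be solved in deterministic polynomial time on all finite alphabets.
4. $\mathrm{Div}_f$ can be solved on Bernoulli instances in randomized polynomial time, with error probability at most $1/3$.

Then $1\Leftrightarrow2\Rightarrow3\Rightarrow4$. Under Hypothesis 6, all four statements are equivalent.

*Proof.* Normalizing $f$ affects none of the statements, and $f$ has moderate growth by Remark 3. Theorems 11 and 13 give $1\Leftrightarrow2\Rightarrow3$, and $3\Rightarrow4$ is immediate.

Assume statement 4. Valid answers form an interval, so the median of repeated runs is valid except with exponentially small probability. Use this as the oracle in Theorem 17, and repeat the reduction a constant number of times. We obtain a randomized algorithm that runs in time $O((m+n)^c)$, for a constant $c$, and decides $n$-variable formulas with error at most $1/3$ whenever $s_f(m)\ge2^n$.

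Let $\delta$ be as in Hypothesis 6. Fix a rational $\varepsilon\in(0,\delta/c)$, and run the algorithm with $m_n=2^{\lceil\varepsilon n\rceil}$. Its running time is $O(2^{\delta n})$. It must therefore fail for all large $n$, so $s_f(m_n)<2^n$ for all large $n$.

For large $m$, take $n=\lceil\varepsilon^{-1}\log_2m\rceil$. Then $m\le m_n$, and

$$s_f(m)\le s_f(m_n)<2^n\le2m^{1/\varepsilon}.$$

This is statement 2. ∎

For circuits we can drop the computability of $f$ and treat every growth rate of the rank. Let $C_f(L)$ be the least size of a Boolean circuit that answers all Bernoulli instances with parameter at most $L$.

**Theorem 19.** Let $f$ have moderate growth. There is a polynomial $p$ such that

$$C_f(m)\le p(m)\big(1+r_f(p(m))\big)\qquad\text{for all }m\ge1.$$

If the non-uniform ETH holds with exponent $\delta$, then $p$ can be chosen so that also

$$C_f(p(m))\ge r_f(m)^\delta/p(m)\qquad\text{for all }m\ge1.$$

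Under that hypothesis, $C_f$ is polynomially bounded if and only if $D_f$ has polynomial rank.

*Proof.* For the upper bound, hard-wire the spectrum at precision $m+2$, together with $\mathrm{poly}(m)$ bits of each coefficient, and evaluate (3). By Lemma 7 this gives a circuit of size $\mathrm{poly}(m)(1+N_f(m+2))$. Now apply Theorem 11.

For the lower bound, we may assume that $r_f(m)$ exceeds any fixed constant, by enlarging $p$. Let $n=\lfloor\log_2r_f(m)\rfloor$. Then $2^n\le s_f(2m)$, and $n\le\mathrm{poly}(m)$ by Lemma 7.

Run the algorithm of Theorem 17 with parameter $2m$, independently $50n^3$ times. For a satisfiable formula, the probability that $|\Gamma(\xi)|<\tau$ in every run is at most $(7/8)^{50n^3}<2^{-8n^3}$. There are at most $2^{8n^3}$ formulas. So, as in Adleman's argument [19], one choice of the random bits works for all of them.

Fix those bits and replace each oracle call by a circuit. The resulting circuit decides satisfiability and has size at most $\mathrm{poly}(m)\,C_f(\mathrm{poly}(m))$. By the hypothesis, this size is at least $2^{\delta n}\ge(r_f(m)/2)^\delta$. ∎

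**Remark 20.** The implication $4\Rightarrow2$ in Theorem 18 cannot be made unconditional without separating complexity classes. If all #P functions were computable in polynomial time, the sum defining $D_f$ could be evaluated for every polynomial-time computable $f$. This includes total variation, for which $s_f$ is exponential.

We close with estimates that make the criterion usable. They are unconditional, and their proofs are in Appendix C. Write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$.

**Proposition 21.**

(a) Suppose that $g$ extends holomorphically to a neighborhood of a strip $|\operatorname{Im}u|\le\kappa$, where $\kappa>0$, and that $|g(u)|\le2^{\mathrm{poly}(|u|)}$ on the strip. Then $s_f(m)\le\mathrm{poly}(m)$.

(b) Let $\beta>0$, and let $k>\beta+1$ be an integer. Suppose that $g$ is $C^k$ on a punctured neighborhood of $u_0$ and that, as $u\to0$,

$$g(u_0+u)=\pi(u)+\sigma(u)+o(|u|^\beta),\qquad g^{(k)}(u_0+u)=O(|u|^{\beta-k}).$$

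Here $\pi$ is a polynomial of degree less than $k$, and $\sigma(u)=a_+u_+^\beta+a_-u_-^\beta$ is not a polynomial. Then $s_f(m)\ge c\,2^{m/(\beta+1)}$ for some $c>0$ and all large $m$.

(c) A semialgebraic $f$ satisfies the assumption of (a) if it is real analytic on $(0,\infty)$, and that of (b) otherwise.

Among the divergences in Table I, then, the dividing line is analyticity. For general $f$ it lies elsewhere.

**Proposition 22.**

(a) Let $a_1,a_2,\dots$ be real numbers with $\sum t^2|a_t|\le1/8$, and let $\nu(k)$ be the number of $t$ with $|a_t|>2^{-k}$. Then

$$f(x)=x^2-1+x^2\sum_{t\ge1}a_t\big(\cos(t\log x)-1\big)$$

is convex, and $2\nu(m-1)-1\le s_f(m)\le2\nu(10m)+2$ for $m\ge13$.

(b) The convex function $f(x)=x^2+\cos x-1-\cos1$ has $s_f(m)\ge2^m-2$ for $m\ge4$.

This gives three examples.

- *A rough tractable generator.* In (a), take $a_{2^j}=8^{-j-1}$ for $j\ge1$, and $a_t=0$ otherwise. Then $f$ is polynomial-time computable and $s_f(m)=O(m)$, so $D_f$ is tractable. However, $f''(e^u)$ differs from $-\frac18\sum_j2^{-j}\cos(2^ju)$ by a $C^1$ function. It is therefore nowhere differentiable, by Hardy's theorem [20].

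- *An entire hard generator.* The function in (b) is entire. By Theorem 17, its divergence is NP-hard under randomized reductions.

- *Intermediate complexity.* In (a), take $a_t=c\,2^{-2^j}$ for $2^{(j-1)^2}\le t<2^{j^2}$ and $j\ge1$, with $c>0$ small. Then $s_f(m)=2^{\Theta(\log^2m)}$. Under the non-uniform ETH, Theorems 11 and 19 give $C_f(L)=2^{\Theta(\log^2L)}$. Under that hypothesis, this divergence is neither tractable nor NP-hard.

## VII. Conclusion

For polynomial-time computable convex $f$, and under Hypothesis 6, the divergences that can be computed to high precision on product measures are exactly those of polynomial tensorization rank. The linear combinations proposed in [1] thus account for all tractable cases, once complex orders are admitted and the number of terms may grow polynomially with the precision.

Formula (3) uses independence only to evaluate $M_\alpha$ at imaginary orders. For two Markov chains given by lists of positive transition matrices, $M_\alpha$ is a matrix product. So, under the same assumptions, a divergence that is tractable for independent coin flips is also tractable for Markov chains.

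Our reduction increases the precision polynomially. It therefore does not determine the best exponent of $1/\varepsilon$ in an $\varepsilon$-approximation of a hard divergence. We also do not know whether exponential rank always implies #P-hardness.

## Appendix A. The Cutoff Function

We first show that there are constants $C,c>0$ with

$$|\hat\chi(\zeta)|\le Ce^{-c\sqrt{|\zeta|}},\qquad\text{where }\hat\chi(\zeta)=\int\chi(u)e^{-\mathrm i\zeta u}\,du .\tag{7}$$

Let $u=2-y$ with $y>0$ small. On the complex disc of radius $y/10$ about $u$, the formula defining $\chi$ on $(1,2)$ is holomorphic and is $O(e^{-1/(2y)})$. Cauchy's estimate gives

$$|\chi^{(k)}(u)|\le C\,k!\,(10/y)^ke^{-1/(2y)}\le C\,20^k(k!)^2 .$$

The identity $\chi(3-u)=1-\chi(u)$ on $(1,2)$ handles points near $1$, and $\chi$ is analytic in between. Thus $\chi$ is smooth and $\sup|\chi^{(k)}|\le C^{k+1}(k!)^2$. Integrating by parts $k$ times, with $k$ the integer part of a small multiple of $\sqrt{|\zeta|}$, gives (7).

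*Proof of Lemma 8.* Put $w(u)=\chi(u/m)$ and $R'=2R+2m$. For $|u|\le R$,

$$G(u)=\sum_{l:\,|l|\Lambda\le R+2m}w(u+l\Lambda)\,g(u+l\Lambda).\tag{8}$$

There are at most $R+2$ terms, and all arguments lie in $[-R',R']$. This interval contains the support of $w$. On it we have

$$w(u)=\sum_{j\in\mathbb Z}w_je^{\mathrm i\pi ju/R'},\qquad w_j=\frac m{2R'}\,\hat\chi(\pi jm/R').$$

Here $|w_j|\le1$. By (7), with new constants,

$$\sum_{|j|>J_0}|w_j|\le CR'e^{-c\sqrt{J_0/R'}}.\tag{9}$$

Choose $J_0\le\mathrm{poly}(m,R,k)$ so that this is at most $2^{-k-b(R')}/(R+2)$. Replace $w$ in (8) by its truncated series. By (2), the error is at most $2^{-k}$. The terms have the required form, with $\omega=\pi j/R'$, $v=l\Lambda$ and $\beta=w_je^{\mathrm i\omega v}$.

Finally, the Riemann sum for $w_j$ on $D$ equally spaced points has error at most $\sum_{l\ne0}|w_{j+lD}|$. By (9), this is below $2^{-k'-1}$ for some $D\le\mathrm{poly}(m,R,k,k')$. Since $\chi$ can be evaluated in polynomial time, so can $w_j$. ∎

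## Appendix B. Simulating Complex Weights by Bernoulli Products

*Proof of Lemma 14.* We first compute $Z[g]$. By (2), it is $2^{\mathrm{poly}(d,R)}$-Lipschitz in $(u,a,z)$ on the relevant domain. After rounding, and increasing $R$ by one, we may assume that $e^u$, all $e^{a_i}$, and the real and imaginary parts of the weights are rationals of polynomial length. The weights are rounded toward zero.

**Step 1: real weights in $[1/2,2]$.** For $x\in\{0,1\}$, set

$$Q_i(x)=\frac{z_{i,x}}{z_{i,0}+z_{i,1}},\qquad\mu_i=Q_i(0)+Q_i(1)e^{a_i},\qquad P_i(x)=\frac{Q_i(x)e^{a_ix}}{\mu_i}.$$

Let $X_j$ be the likelihood ratio of the product of the first $j$ pairs, with $X_0=1$. For $y>0$, define

$$H_j(y)=\mathbb E_Q\,f(yX_j),\qquad I_j(y)=H_j(y)-(y-1)H_j(2).$$

Then $I_j(2)=0$, and

$$Z[g](u;a,z)=\Big(\prod_i(z_{i,0}+z_{i,1})\Big)\,H_d\Big(e^u\prod_i\mu_i\Big).\tag{10}$$

Append $E(y,y')$ to the first $j$ pairs. With $\lambda$ as in (1), the divergence of this Bernoulli instance is

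$$\lambda H_j(y)+(1-\lambda)H_j(y')=\lambda I_j(y)+(1-\lambda)I_j(y'),$$

because $\lambda y+(1-\lambda)y'=1$. This yields $I_j$ at every rational point:

- Taking $y'=2$ gives $I_j(y)$ for $y<1$, after multiplication by $1/\lambda=2-y$.
- Taking $y=1/2$ then gives $I_j(y')$ for $y'>1$, after subtracting $\lambda I_j(1/2)$ and multiplying by $1/(1-\lambda)=2y'-1$.
- The value $I_j(1)$ is the divergence of the first $j$ pairs, and $I_0(1)=0$.

It remains to find the numbers $H_j(2)$. Let $\rho_x=P_j(x)/Q_j(x)$. Since $\sum_xQ_j(x)(2\rho_x-1)=1$, we have

$$H_j(2)=\sum_xQ_j(x)H_{j-1}(2\rho_x)=H_{j-1}(2)+\sum_xQ_j(x)I_{j-1}(2\rho_x).$$

The recursion starts at $H_0(2)=f(2)=0$.

Thus (10) is an explicit linear combination of $O(d+1)$ divergences of Bernoulli instances. The instances have polynomial length, and the coefficients are at most $2^{\mathrm{poly}(d,R)}$. Polynomially many bits of each oracle answer therefore suffice.

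**Step 2: complex weights.** If $d=0$ there is nothing more to do. Otherwise, replace each weight $z$ by

$$z(\lambda_1,\lambda_2)=1+\lambda_1(\operatorname{Re}z-1)+\lambda_2\operatorname{Im}z .$$

Then $Z[g]$ becomes a polynomial of degree at most $d$ in each of $\lambda_1$ and $\lambda_2$. We want its value at $(1,\mathrm i)$.

For $\lambda_1,\lambda_2\in[0,1/8]$, all the new weights lie in $[1/2,2]$. Step 1 therefore evaluates the polynomial on the grid $\{j/(8d):0\le j\le d\}^2$. Lagrange interpolation expresses the value at $(1,\mathrm i)$ through these $(d+1)^2$ values, with coefficients of modulus at most $(16d)^{2d}$. This costs $O(d\log(2d))$ further bits of precision.

**Step 3: from $g$ to $G$.** For $\varphi(y)=e^{\mathrm i\omega y}g(y+v)$, we have

$$Z[\varphi](u;a,z)=e^{\mathrm i\omega u}\,Z[g](u+v;a,z'),\qquad z'_{i,0}=z_{i,0},\quad z'_{i,1}=e^{\mathrm i\omega a_i}z_{i,1}.$$

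The new weights still have modulus at most $1$. Apply Lemma 8 with error $2^{-k-d-1}$. Replacing $G$ by its approximation changes $Z[G]$ by at most $2^{-k-1}$. Step 2 computes each of the $J$ resulting terms within $2^{-k-1}/J$. ∎

## Appendix C. The Rank of Particular Generators

*Proof of Proposition 21.* (a) Put $\rho=1+\kappa/m$. The Bernstein ellipse of parameter $\rho$ for $[-m,m]$ has semi-minor axis $m(\rho-\rho^{-1})/2\le\kappa$. So $g$ is holomorphic inside it and bounded there by some $M\le2^{\mathrm{poly}(m)}$. Bernstein's theorem [21, Theorem 8.2] gives a polynomial of degree $d$ within $2M\rho^{-d}/(\rho-1)$ of $g$ on $[-m,m]$. This error is at most $2^{-m-1}$ for some $d\le\mathrm{poly}(m)$.

In this polynomial, replace $u=\log x$ by $(x^\epsilon-1)/\epsilon$. The result is a combination of $d+1$ powers of $x$. For small $\epsilon>0$, it is within $2^{-m}$ of $f$ on $[e^{-m},e^m]$.

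(b) Let $\Delta_\epsilon^k$ denote the $k$th forward difference with step $\epsilon$. There is a point $v$ with $c_0:=|\Delta_1^k\sigma(v)|>0$. Otherwise homogeneity would give $\Delta^k_\epsilon\sigma=0$ for all $\epsilon>0$. Then $\sigma^{(k)}=0$ as a distribution, and $\sigma$ would be a polynomial.

Suppose that the derivative bound holds for $0<|u|\le\epsilon_0$. Fix $K\ge2(|v|+k)$. For an integer $D$, put $\epsilon=\epsilon_0/(KD)$ and consider the $D\times D$ matrix

$$A_{ij}=\Delta_\epsilon^kg\big(u_0+\epsilon(v+K(i-j))\big).$$

For large $D$, its diagonal entries have modulus at least $\frac34c_0\epsilon^\beta$. By the mean value theorem for differences, the other entries satisfy

$$|A_{ij}|\le C\epsilon^\beta\big(K|i-j|/2\big)^{\beta-k}.$$

Since $k-\beta>1$, a large constant $K$ makes each off-diagonal row sum at most $\frac14c_0\epsilon^\beta$.

Take $m\ge|u_0|+\epsilon_0$, and replace $g$ by a sum of $s_f(m)$ exponentials within $2^{-m}$ of it. The new matrix has rank at most $s_f(m)$, and each entry has changed by at most $2^{k-m}$. If $D2^{k-m}<\frac12c_0\epsilon^\beta$, it is still strictly diagonally dominant, so $s_f(m)\ge D$. This condition holds for $D=\lfloor c'2^{m/(\beta+1)}\rfloor$ with a small constant $c'>0$.

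(c) A semialgebraic function has convergent one-sided Puiseux expansions at every point, including $0$ and $\infty$. The expansions at $0$ and $\infty$ extend $g$ holomorphically to the half-planes where $|\operatorname{Re}u|$ is large, with at most exponential growth. If $f$ is real analytic, compactness extends $g$ to a strip over the remaining interval. This gives (a).

Otherwise $g$ fails to be analytic at some $u_0$. Combine its two one-sided expansions into

$$g(u_0+u)=g(u_0)+\sum_{\gamma>0}\big(a_{+,\gamma}u_+^\gamma+a_{-,\gamma}u_-^\gamma\big),$$

where the exponents are rationals with a common denominator. If every summand were a polynomial, $g$ would be analytic at $u_0$. Let $\beta$ be the exponent of the first summand that is not. The earlier terms form the polynomial $\pi$, and termwise differentiation gives the bound on $g^{(k)}$. ∎

*Proof of Proposition 22.* (a) Write $f(x)=x^2\psi(\log x)-1$, where $\psi(u)=1+\sum a_t(\cos tu-1)$. Then

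$$f''(e^u)=2\psi+3\psi'+\psi''\ge2-8\sum t^2|a_t|\ge1,$$

so $f$ is convex.

For the upper bound, discard the terms with $|a_t|\le2^{-10m}$. On $[e^{-m},e^m]$ this changes $f$ by at most

$$2e^{2m}\sum_t\min(2^{-10m},t^{-2})\le4e^{2m}2^{-5m}\le2^{-m}.$$

What remains is a combination of $2\nu(10m)+2$ powers.

For the lower bound, note that $\psi(u)=e^{-2u}(g(u)+1)$ and $4\pi<13$. So on $[0,4\pi]$, the function $\psi$ is within $2^{-m}$ of a sum of $s_f(m)+1$ exponentials. Its Fourier coefficients at $\pm t$ are $a_t/2$. Lemma 9, with period $2\pi$, gives $2\nu(m-1)\le s_f(m)+1$.

(b) Let $D=2^m$. For $1\le j,l\le D$, put $x_j=\pi(j-\frac12)/D$ and $y_l=l-\frac12$. For $m\ge4$, all products $x_jy_l$ lie in $[e^{-m},e^m]$. The matrix $A=(\cos x_jy_l)$ is the type-IV discrete cosine matrix, and it satisfies $A^{\mathsf T}A=(D/2)I$.

On $[e^{-m},e^m]$, the function $\cos x$ is within $2^{-m}$ of a combination of $s_f(m)+2$ powers. Hence $A$ is within $D2^{-m}=1$, in operator norm, of a matrix of rank at most $s_f(m)+2$. Since $1<\sqrt{D/2}$, that matrix is invertible. Therefore $s_f(m)+2\ge D$. ∎
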